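# Sharp Extraction of Independent Samples for Learning with φ-Mixing Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blocking is the standard way to transfer an arbitrary learning guarantee from independent and identically distributed (i.i.d.) data to mixing data. From $n$ stationary observations with $\varphi(k)\le k^{-r}$, it extracts on the order of $n^{r/(r+1)}$ nearly independent points. We show that a randomized sampler extracts $n^{(r+1)/(r+2)}$ points at any fixed total variation tolerance. This rises to $n^{(r+2)/(r+3)}$ if the reversed process obeys the same mixing bound. No randomized transformation improves either order in the worst case. More generally, we determine the optimal order for every mixing rate satisfying Ibragimov's condition $\sum_j\sqrt{\varphi(2^j)}<\infty$. Every i.i.d. high-probability guarantee, including trajectory-dependent bounds for pairwise learning, applies to the extracted sample up to this tolerance. When Ibragimov's condition holds in both time directions, we also show that every proper distribution-free learner with a bounded pointwise loss can be made to retain its excess risk rate $n^{-\alpha}$, $\alpha\le 1/2$.

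## 1 Introduction

Pairwise learning covers ranking, metric learning and other tasks whose loss involves two observations. One way to study its generalization is through the geometry of the optimization trajectory, an approach developed for pointwise losses and i.i.d. data [Şimşekli et al., 2021; Dupuis et al., 2023]. Liu et al. [2025] took this approach to pairwise losses and exponentially φ-mixing samples. Their analysis permutes and pairs the observations in order to use tools designed for independent data.

This suggests a broader question. *How much independence can be created by rearranging a φ-mixing sample, and at what cost does i.i.d. learning theory as a whole carry over?*

The classical answer is blocking [Yu, 1994]. A sample of $m$ observations spaced $q$ steps apart is within $(m-1)\varphi(q)$ of an i.i.d. sample in total variation. We show that random sampling and shuffling gain a factor of order $1/q$ in this bound, or $1/q^2$ under mixing in both directions, at the price of an additive term that does not grow with $m$. The gain is polynomial even when the coefficients decay only logarithmically (Table 1).

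| Bound on the coefficients | Blocking | Optimal, one direction | Optimal, both directions |
|---|---|---|---|
| $(\log ek)^{-a}$, $a>2$ | $(\log n)^a$ | $n^{1/2}(\log n)^{a/2}$ | $n^{2/3}(\log n)^{a/3}$ |
| $k^{-r}$, $r>0$ | $n^{r/(r+1)}$ | $n^{(r+1)/(r+2)}$ | $n^{(r+2)/(r+3)}$ |
| $e^{-ck}$, $c>0$ | $n/\log n$ | $n/\log n$ | $n/\log n$ |

Table 1: Order of the number of i.i.d. points extracted at a fixed tolerance.

There are two main contributions.

- *The optimal reduction to independent data.* Under Ibragimov's condition, we find the largest i.i.d. sample that can be simulated from a stationary φ-mixing sample in the worst case, up to constants (Theorems 1 and 2). The sampler never inspects the observed values, while the lower bound covers all randomized transformations.
- *Risk minimization at the i.i.d. rate.* Under Ibragimov's condition in both directions, a proper distribution-free learner with a bounded loss can use a constant fraction of the data (Theorem 3). No entropy, convexity, stability or uniform convergence assumption is needed. The result covers pairwise learners whose guarantees hold for all distributions of pairs.

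## 2 Related Work

### 2.1 Trajectory-Dependent Generalization Bounds

**Fractal Analysis.** Şimşekli et al. [2021], Hodgkinson et al. [2022] and Dupuis et al. [2023] combine the complexity of a trajectory with an information term measuring its dependence on the sample. Tuci et al. [2025] replace this term by a stability parameter. These works assume independent data. Liu et al. [2025] state pairwise bounds with the factor $\Psi=1+2\sum_{k\le n}\varphi(k)$, which comes from the concentration inequality of Kontorovich and Ramanan [2008]. A bound of order $\Psi/\sqrt n$ does not vanish if $\varphi(k)=k^{-r}$ with $r\le1/2$.

### 2.2 Learning Theory With Mixing Samples

**General Reductions.** The coupling of Berbee [1979] and the block lemma of Yu [1994] apply to any algorithm and need only β-mixing. They remain standard tools, for example in conformal prediction [Lee and Matni, 2024]. They are the closest predecessors of Theorem 1.

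**Structured Problems.** Other analyses exploit bracketing entropy [Doukhan et al., 1995; Deb and Mukherjee, 2024], stability [Mohri and Rostamizadeh, 2010] or the square loss [Ziemann et al., 2024]. Theorem 3 instead concerns the general learning setting, where a problem can be learnable without uniform convergence [Shalev-Shwartz et al., 2010].

**Sources of the Techniques.** Cantor-type index sets appear in Merlevède et al. [2009], and dyadic variance recursions go back to Ibragimov [1975]. Lemma 2 is the second moment calculation for the broken sample problem [Bai and Hsing, 2005]; Han and Niles-Weed [2024] study related effects of shuffling. Our repeated stopping argument is in the spirit of the John–Nirenberg inequality and of Peligrad [1985]. Running a learner on an empirical distribution to control the minimal empirical risk is an idea of Shalev-Shwartz et al. [2010]. The main new ingredient is Lemma 1, which localizes the strong dependence across a gap in a few short windows.

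## 3 Preliminaries

### 3.1 Learning From a φ-Mixing Process

Throughout, $(Z_t)_{t\in\mathbb Z}$ is strictly stationary on a standard Borel space $\mathcal Z$, with marginal $P$. We observe $Z_1,\dots,Z_n$. Write
$$\|\nu-\mu\|=\sup_E|\nu(E)-\mu(E)|,\qquad \chi^2(\nu\|\mu)=\int\Big(\frac{d\nu}{d\mu}-1\Big)^2d\mu,$$
so that $\|\nu-\mu\|\le\frac12\sqrt{\chi^2(\nu\|\mu)}$.

**Definition 1.** *The φ-mixing coefficient is*
$$\varphi(k)=\sup\big\{|\mathbb P(F\mid E)-\mathbb P(F)|:\ E\in\sigma(Z_t:t\le0),\ \mathbb P(E)>0,\ F\in\sigma(Z_t:t\ge k)\big\}.$$
*Let $\varphi^{\leftarrow}$ be the coefficient of $(Z_{-t})$. Put $\varphi_1=\varphi$, $\varphi_2=\max(\varphi,\varphi^{\leftarrow})$, and*
$$\Theta_s(q)=\sum_{i\ge0}\sqrt{\varphi_s(2^iq)},\qquad s\in\{1,2\}.$$

We use the standard consequence that, given any information up to time $t$, the conditional law of $(Z_u)_{u\ge t+k}$ is almost surely within $\varphi(k)$ of its unconditional law. For reversible processes, $\varphi_2=\varphi$. Mixing in both directions is a classical assumption for U-statistics [Denker and Keller, 1983].

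For a pairwise loss $\ell$ and a sample $\mathbf Y=(Y_1,\dots,Y_m)$, the population and empirical risks are
$$R(\mathbf w)=\iint\ell(\mathbf w,z,z')\,dP(z)\,dP(z'),\qquad R_m(\mathbf w,\mathbf Y)=\frac1{m(m-1)}\sum_{i\ne j}\ell(\mathbf w,Y_i,Y_j).$$
An algorithm with independent randomness $U$ produces a finite trajectory $\mathcal W_{\mathbf Y,U}\subset\mathbb R^d$. Its Euclidean $\delta$-covering number is $\mathcal N(\mathcal W_{\mathbf Y,U},\delta)$.

### 3.2 The Sampler

Fix an integer $q\ge1$. Put $T_0=\{1,\dots,q\}$, $l_0=q$, and
$$g_j=2^{\lfloor j/2\rfloor}q,\qquad T_{j+1}=T_j\cup(T_j+l_j+g_j),\qquad l_{j+1}=2l_j+g_j.$$
The set $T_j\subset[1,l_j]$ consists of $2^j$ cells of length $q$. Summing over $j$ gives
$$l_j\le\tfrac52\,2^jq,\qquad \sum_{j\ge0}\sqrt{\varphi_s(g_j)}=2\Theta_s(q).\tag{1}$$

Choose one uniform index in each cell of $T_j$, independently of each other and of the process. Let $\mu_j$ be the law of the selected values in time order. Then $\mu_0=P$, and $\mu_{j+1}$ is a coupling of $\mu_j$ with itself.

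**Definition 2.** *Let $n\ge5qm$ and $J=\lceil\log_2m\rceil$. The $(q,m)$-sampler selects one value from each cell of $T_J$ as above, shuffles the values uniformly, and returns the first $m$.*

## 4 Main Results

The bounds below are informative under the following assumption, with $s=1$ or $s=2$.

**Assumption 1.** *$\Theta_s(1)<\infty$.*

For $s=1$ this is the condition of Ibragimov [1975]. It holds if $\varphi_s(k)=O((\log k)^{-a})$ with $a>2$, and it implies $\Theta_s(q)\to0$.

### 4.1 Upper Bound of Extraction Error

The first lemma shows that, after a very small correction, the two halves of a sampled block are close to independent in $\chi^2$.

**Lemma 1.** *Let $\mathcal Z$ be finite, $\varphi_s(\tau)\le1/16$ and $p=\varphi_s(g_j)$. There is a coupling $\nu$ of $\mu_j$ with itself such that*
$$\|\mu_{j+1}-\nu\|\le18p(\tau/q)^s,\qquad \chi^2(\nu\|\mu_j\otimes\mu_j)\le5000p.$$

The second shows that shuffling prevents $\chi^2$ dependence from accumulating.

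**Lemma 2.** *Let $(A_i,B_i)_{i\le N}$ be i.i.d. with law $\nu$, whose marginals both equal $\mu$. Suppose $\kappa=\chi^2(\nu\|\mu\otimes\mu)\le1/2$. For an independent uniform permutation $\pi$, the law of $(A_1,\dots,A_N,B_{\pi(1)},\dots,B_{\pi(N)})$ has $\chi^2$ divergence at most $2\kappa$ from $\mu^{\otimes2N}$.*

Applying both lemmas at every level gives the extraction bound. The proofs are in *Technical appendices A.1 and A.2*.

**Theorem 1.** *Let $s\in\{1,2\}$, $\varphi_s(\tau)\le1/16$ and $n\ge5qm$. The output $\mathbf Y$ of the $(q,m)$-sampler satisfies*
$$\|\mathrm{Law}(\mathbf Y)-P^{\otimes m}\|\le\Delta:=36\,m\,\varphi_s(q)\Big(\frac\tau q\Big)^s+200\,\Theta_s(q).$$

**Remark 1.** Any statement that holds with probability $1-\zeta$ for $m$ i.i.d. points therefore holds with probability at least $1-\zeta-\Delta$ for $\mathbf Y$. This includes statements about the entire trajectory of any algorithm trained on $\mathbf Y$. Since $\Theta_s(q)$ may decay slowly, blocking can remain preferable at very small tolerances.

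As an example, we transfer a covering bound of the type used by Şimşekli et al. [2021] and Hodgkinson et al. [2022].

**Corollary 1.** *In Theorem 1 let $m\ge2$, and let the pairwise loss take values in $[0,1]$ and be $L$-Lipschitz in $\mathbf w$. Suppose that, for $\mathbf Y^*\sim P^{\otimes m}$, the law of $(\mathbf Y^*,\mathcal W_{\mathbf Y^*,U})$ is at most $e^I$ times the product of its marginals. For fixed $\delta>0$ and $\zeta\in(0,1)$, with probability at least $1-\zeta-\Delta$,*
$$\sup_{\mathbf w\in\mathcal W_{\mathbf Y,U}}\big(R(\mathbf w)-R_m(\mathbf w,\mathbf Y)\big)\le2L\delta+\sqrt{\frac{\log\mathcal N(\mathcal W_{\mathbf Y,U},\delta)+I+\log(1/\zeta)}{2\lfloor m/2\rfloor}}.$$

*Proof.* For fixed $\mathbf w$, Hoeffding [1963] gives $\mathbb P(R(\mathbf w)-R_m(\mathbf w,\mathbf Y^*)>t)\le e^{-2\lfloor m/2\rfloor t^2}$. By a union bound over a minimal cover, the displayed inequality fails with probability at most $\zeta e^{-I}$ under the product law. It therefore fails with probability at most $\zeta$ under the joint law. Apply Theorem 1. ∎

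**Remark 2.** Some control of the dependence between trajectory and sample is necessary, because a finite trajectory has Minkowski dimension zero and can still memorize the data. The bounds stated by Liu et al. [2025] contain no such term, and our proofs do not use them.

### 4.2 Lower Bound of Extraction Error

Fix $\eta\in(0,1)$ and a nonincreasing function $b:\mathbb N\to[0,1]$. Consider all stationary $[0,1]$-valued processes with $\varphi_s(k)\le b(k)$ for every $k\ge1$. Let $M_s(n)$ be the largest $m$ for which a single Markov kernel maps $(Z_1,\dots,Z_n)$ to within $\eta$ of $P^{\otimes m}$ for all of these processes. The kernel may depend on $b$, inspect the data and create new points.

**Theorem 2.** *Suppose $\sum_j\sqrt{b(2^j)}<\infty$. For $s\in\{1,2\}$, put*
$$q_s(n)=\min\{q\ge1:\ n\,b(q)\le q^{s+1}\}.$$
*There are positive constants $c=c(b,\eta)$ and $C=C(\eta)$ such that, for all sufficiently large $n$,*
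$$c\,\frac n{q_s(n)}\le M_s(n)\le C\,\frac n{q_s(n)}.$$

The proof is in *Technical appendix A.3*. Table 1 follows by solving for $q_s(n)$.

**Remark 3.** The two exponents have different causes. Under forward mixing, a rare observation may reveal something about every one of its recent predecessors, so sampling that one observation can expose the dependence. Under mixing in both directions, the sampler must hit a short window on each side of a gap. The hard processes depend on $n$, as is usual for minimax bounds.

### 4.3 Excess Risk at the Independent Rate

Risk minimization does not require simulating an i.i.d. sample, so it can avoid the loss in Theorem 2. For a pointwise loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$, write $R_Q(\mathbf w)=\int\ell(\mathbf w,z)\,dQ(z)$. We assume that the loss and the suprema over $\mathcal W$ below are measurable.

**Assumption 2.** *The possibly randomized learner $\mathcal A$ takes values in $\mathcal W$. For every $t\ge1$ and every distribution $Q$,*
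$$\mathbb E_{\mathbf S\sim Q^{\otimes t}}\,R_Q(\mathcal A(\mathbf S))-\inf_{\mathcal W}R_Q\le\varepsilon(t).$$

Define
$$\bar\varepsilon(m)=m^{-1/2}\max\Big\{1,\ \max_{t\le m}\sqrt t\,\varepsilon(t)\Big\}.$$
If $\varepsilon(t)=at^{-\alpha}$ with $a\ge1$ and $0<\alpha\le1/2$, then $\bar\varepsilon=\varepsilon$.

For $m=2^J\ge2$ and $k\ge1$, consider the following procedure.

1. Take $2k$ consecutive segments of length $3qm$. Place a copy of $T_J$ at the start of each, and sample one value per cell.
2. In each of the first $k$ segments, run $\mathcal A$ on $m/2$ draws with replacement from the $m$ sampled values.
3. Compute each candidate's average loss on the sampled values of each remaining segment. Return the candidate $\hat{\mathbf w}$ with the smallest median of these $k$ averages.

**Theorem 3.** *Suppose Assumption 2 holds, $\Theta_2(q)\le1/100$ and $n\ge6kqm$. With probability at least $1-(k+1)2^{-k}$,*
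$$R_P(\hat{\mathbf w})-\inf_{\mathcal W}R_P\le234\,\bar\varepsilon(m).$$

**Corollary 2.** *Let a pairwise loss take values in $[0,1]$, and let Assumption 2 hold on the sample space $\mathcal Z^2$, for all distributions of pairs. Suppose $\Theta_2(q)\le1/100$ and $n\ge12kqm$. Use segments of length $6qm$, pair $Z_t$ with $Z_{t+3qm}$ within each, and apply the procedure to the pairs. Then $R(\hat{\mathbf w})-\inf_{\mathcal W}R\le234\,\bar\varepsilon(m)$ with probability at least $1-(k+1)2^{-k}$.*

Both results are proved in *Technical appendix A.4*.

**Remark 4.** Under Assumption 1 with $s=2$, the spacing $q$ is a constant determined by the mixing rate. An i.i.d. rate $an^{-\alpha}$ as above then becomes $O\big(a(q\log(2/\zeta)/n)^\alpha\big)$ at confidence $1-\zeta$. For example, averaged projected stochastic gradient descent has $\varepsilon(t)=O(t^{-1/2})$ for convex Lipschitz losses on a ball in a separable Hilbert space. Bounded pairwise problems of this kind are therefore learnable at the dimension-free rate $n^{-1/2}$, even at logarithmic mixing rates.

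## 5 Conclusions

Under Ibragimov's condition, we determined the worst-case order of the number of i.i.d. points that can be simulated from a stationary φ-mixing sample. When the condition holds in both directions, proper distribution-free risk minimization with bounded loss retains its rate $n^{-\alpha}$, $\alpha\le1/2$. We leave open whether these rates are always attainable under forward mixing alone, and what the optimal extraction size is when Ibragimov's condition fails.

## A Technical Appendix

### A.1 Proof of Lemma 1

We first show that deleting a few windows removes nearly all strong dependence across a gap.

**Lemma A.1.** *Let $\mathcal Z$ be finite, $\varphi(\tau)\le1/16$ and $\varphi(g)\le p$, where $0<p\le1$. Let $A=(Z_t)_{t\in I'}$ and $B=(Z_t)_{t\in I}$ for finite intervals with $\min I-\max I'\ge g$. Let $B'$ be a copy of $B$ independent of $A$.*

*For $D\subset I$, let $F_D(a,b)\in[0,1]$ be nonincreasing in $D$ and not depend on $(b_t)_{t\in D}$. Then there is a set $D=D(A,B)$ with $\mathbb E|D|\le5p\tau$ and $\mathbb E|D|^2\le5p\tau^2$ such that, for every integer $k\ge0$,*
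$$\mathbb EF_D(A,B)\le2^{k+4}\,\mathbb EF_\emptyset(A,B')+2p\,4^{-k}.$$

*Proof.* Condition on $A=a$. Put $x=\mathbb EF_\emptyset(a,B')$ and $\lambda_i=8^ix/p$.

**Construction.** We read $B$ from left to right in stages. Stage $i$ has a starting time $u_i$, a deleted set $D_i$, and a reference law $\rho_i$ on the coordinates in $I\cap[u_i,\infty)$. It monitors the function
$$G_i(y)=F_{D_i}(a,B_{<u_i},y)$$
of those coordinates. Initially $u_0=\min I$, $D_0=\emptyset$, and $\rho_0$ is the unconditional law of $B$.

Stage $i$ *stops* at the first $t\in I$, $t\ge u_i$, for which the observed string $B_{[u_i,t]}$ either has $\rho_i$-probability zero or satisfies
$$\mathbb E_{\rho_i}[G_i\mid B_{[u_i,t]}]>\lambda_i.$$
If there is no such $t$, finish with $S=i$ and $D=D_i$. Otherwise put
$$u_{i+1}=t+\tau,\qquad D_{i+1}=D_i\cup\big([t,t+\tau)\cap I\big).$$
Obtain $\rho_{i+1}$ by conditioning $\rho_i$ on the string $B_{[u_i,t-1]}$, which has positive $\rho_i$-probability, and keeping the coordinates from $u_{i+1}$ onward. In particular, we do not condition on $B_t$.

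**Stopping under the reference laws.** We have
$$\mathbb E_{\rho_0}G_0=p\lambda_0,\qquad \mathbb E_{\rho_{i+1}}G_{i+1}\le\lambda_i=\lambda_{i+1}/8.\tag{2}$$
Indeed, just before stage $i$ stops, the conditional mean of $G_i$ is at most $\lambda_i$. When $t=u_i$, this follows from (2) by induction. Also, $F_{D_{i+1}}\le F_{D_i}$, and $F_{D_{i+1}}$ ignores the new window.

By (2) and Doob's maximal inequality, stage $i$ stops with $\rho_i$-probability at most $p$ for $i=0$, and at most $1/8$ for $i\ge1$. If $x=0$, these probabilities are zero.

**Stopping under the true law.** The law of $B$ given $A=a$ is within $p$ of $\rho_0$.

For $i\ge1$, the history $(A,B_{\le u_i-\tau})$ up to the last stop determines $u_i$, $\rho_i$ and $G_i$. Both $\rho_i$ and the true law of $B_{\ge u_i}$ given this history are obtained by conditioning the process on an event of positive probability involving only times up to $u_i-\tau$. They therefore differ by at most $2\varphi(\tau)\le1/8$. It follows that
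$$\mathbb P(S\ge i\mid A=a)\le2p\,4^{1-i},\qquad i\ge1.$$
Hence $\mathbb ES\le\mathbb ES^2\le8p\sum_{i\ge1}(2i-1)4^{-i}\le5p$. Since $|D|\le\tau S$, the moment bounds follow.

**The remaining expectation.** The last stage does not stop, so $F_D(a,B)\le\lambda_S$. If that stage has no coordinates, this follows from (2).

The function $\mathbf 1_{\{S=0\}}F_\emptyset(a,B)$ takes values in $[0,\lambda_0]$. Its conditional mean is thus at most $x+p\lambda_0=2x$. Therefore
$$\mathbb E[F_D\mid A=a]\le2x+\sum_{i=1}^k2p\,4^{1-i}\lambda_i+2p\,4^{-k}\le2^{k+4}x+2p\,4^{-k}.$$
Average over $a$. ∎

*Proof of Lemma 1.* If $p=0$, take $\nu=\mu_{j+1}$. Assume $p>0$, and put $\omega=\mu_j\otimes\mu_j$.

Let $A,B$ be all observations in the intervals spanned by the two halves of $T_{j+1}$. Let $\theta',\theta$ be the respective sets of sampled indices. These sets are independent of each other and of $(A,B)$. Each contains any given index with probability at most $1/q$.

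For a set $E$ of pairs of sampled blocks, apply Lemma A.1 to
$$F_D(a,b)=\mathbb P\big((a_{\theta'},b_\theta)\in E,\ \theta\cap D=\emptyset\big).$$
Here $\mathbb EF_\emptyset(A,B')=\omega(E)$, and $\mathbb P(\theta\cap D\ne\emptyset)\le5p\tau/q$.

If $s=2$, apply the lemma also in reversed time, obtaining a set $D'$ in the left interval. The probability that both deleted sets are hit is at most
$$q^{-2}\,\mathbb E|D||D'|\le5p(\tau/q)^2$$
by Cauchy–Schwarz. The lemma bounds the probability that $E$ occurs while a specified deleted set is missed. Thus, for either value of $s$,
$$\mu_{j+1}(E)\le2^{k+5}\omega(E)+4p\,4^{-k}+5p(\tau/q)^s.$$

Let $f=d\mu_{j+1}/d\omega$, which exists because $\mathcal Z$ is finite, and let $E_k=\{f>2^{k+6}\}$. Since $\omega(E_k)\le2^{-k-6}\mu_{j+1}(E_k)$,
$$\mu_{j+1}(E_k)\le8p\,4^{-k}+10p(\tau/q)^s.\tag{3}$$
Let $K\ge0$ be the least integer with $4^{-K}\le(\tau/q)^s$. By (3),
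$$\beta:=\mu_{j+1}(E_K)\le18p(\tau/q)^s,\qquad \mu_{j+1}(E_k)\le18p\,4^{-k}\quad(k<K).$$

Put $f'=f\mathbf 1_{E_K^c}$. On $E_0^c\cup E_K$ we have $(f'-1)^2\le63|f-1|$, and $\int|f-1|\,d\omega\le2p$. On $E_k\setminus E_{k+1}$ with $k<K$, we have $(f'-1)^2\le2^{k+7}f$. Hence
$$\int(f'-1)^2d\omega\le126p+\sum_{k\ge0}2^{k+7}\cdot18p\,4^{-k}=4734p.$$

It remains to restore the marginals. Let $r(a)$ and $r'(b)$ be the marginal densities of $f\mathbf 1_{E_K}$ with respect to $\mu_j$. Both integrate to $\beta$, and $r'\le1$. Forward mixing and $f>2$ on $E_K$ give
$$r(a)\le2\int(f(a,b)-1)_+\,d\mu_j(b)\le2p.$$
Let $\nu$ have density $f'+r(a)r'(b)/\beta$ with respect to $\omega$, omitting the second term if $\beta=0$. It has the required marginals and is within $\beta$ of $\mu_{j+1}$. The added term has squared $L^2(\omega)$ norm at most $(2p\beta)\beta/\beta^2=2p$. Therefore
$$\chi^2(\nu\|\omega)\le(\sqrt{4734}+\sqrt2)^2p\le5000p.\qquad∎$$

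### A.2 Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* Let $f=d\nu/d(\mu\otimes\mu)$, and let $T$ be the operator on $L^2(\mu)$ with kernel $f$. The positive operator $TT^*$ fixes the constants and has trace $1+\kappa$. Thus $\operatorname{tr}(TT^*)^l\le1+\kappa^l$ for $l\ge1$.

The shuffled sample has density $\frac1{N!}\sum_\pi\prod_if(a_i,b_{\pi(i)})$. After squaring, the integral of each term factors over the cycles of the relative permutation. A cycle of length $l$ contributes $\operatorname{tr}(TT^*)^l$. Hence
$$1+\chi^2\le\mathbb E_\pi\prod_{\text{cycles }c}(1+\kappa^{|c|})=\sum_{S\subset\{1,\dots,N\}}\kappa^{|S|}\,\mathbb P(\pi(S)=S)=\sum_{i=0}^N\kappa^i\le1+2\kappa.\qquad∎$$

*Proof of Theorem 1.* Total variation on $\mathcal Z^m$ is a supremum over finite unions of measurable rectangles. Each such set is determined by applying one finite-valued map to every coordinate. This map commutes with the sampler and does not increase the mixing coefficients. We may therefore assume that $\mathcal Z$ is finite.

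Let $\Lambda_j$ be the law obtained by concatenating $2^{J-j}$ independent draws from $\mu_j$ and shuffling all $2^J$ points. Then $\Lambda_0=P^{\otimes2^J}$, and $\mathbf Y$ consists of the first $m$ coordinates of a draw from $\Lambda_J$.

To compare $\Lambda_{j+1}$ with $\Lambda_j$, first replace each of its $2^{J-j-1}$ blocks by a draw from the law $\nu$ of Lemma 1. Next permute the right halves of these blocks, which does not affect the shuffled law. By Lemma 2, making all halves independent then costs at most $\sqrt{2\kappa}$ in total variation. This bound is trivially true if $\kappa>1/2$. Thus
$$\|\Lambda_{j+1}-\Lambda_j\|\le18\cdot2^{J-j-1}\varphi_s(g_j)(\tau/q)^s+100\sqrt{\varphi_s(g_j)}.$$
Sum over $j<J$, using $g_j\ge q$, $2^J<2m$ and (1). ∎

### A.3 Proof of Theorem 2

Write $q_s=q_s(n)$, and note that $q_s\le\lceil\sqrt n\rceil$.

**Achievability.** Choose $\tau$ with $b(\tau)\le1/16$. Apply Theorem 1 with $q=C_1q_s$ and $m=\lfloor n/(5q)\rfloor$, where $C_1$ is an integer. The error is at most
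$$\frac{8\tau^s}{C_1^{s+1}}+200\sum_{i\ge0}\sqrt{b(2^iC_1)}.$$
This is at most $\eta$ for $C_1=C_1(b,\eta)$ large enough.

**The hard process.** Suppose $q_s\ge2$. Put $L=q_s-1$ and $\rho=b(L)/L$, so that $nb(L)>L^{s+1}$.

Let $U_{t,g}$ and $U'_{t,g}$, for $t\in\mathbb Z$ and $1\le g\le L$, be independent and uniform on $\{1,\dots,H\}$. Independently, let $G_t$ be i.i.d. subsets of $\{1,\dots,L\}$, each empty with probability $1-\rho$. A nonempty $G_t$ is the whole set if $s=1$, and a uniform singleton if $s=2$. Define
$$V_{t,g}=\begin{cases}U_{t-g,g},&g\in G_t,\\U'_{t,g},&g\notin G_t,\end{cases}\qquad X_t=(U_{t,g},V_{t,g})_{g\le L}.$$
This process is stationary, and its marginal is uniform on $\Sigma=\{1,\dots,H\}^{2L}$. We say that $t$ is *linked* to $t-g$ when $g\in G_t$.

**Its mixing coefficients.** The process is $L$-dependent, so it suffices to show $\varphi_s(1)\le L\rho=b(L)$.

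Let $\mathcal C$ be the event that a time $t\ge1$ is linked to a time at most $0$. This event is independent of the past $X_{\le0}$ and has probability at most $L\rho$. Outside $\mathcal C$, the future $X_{\ge1}$ is a function of $(U_t,U'_t,G_t)_{t\ge1}$. Hence $\varphi(1)\le L\rho$.

For $s=2$, let $\widetilde G_t=G_t\cap[1,t-1]$ for $t\ge1$. Each $U_{u,g}$ can be copied only at time $u+g$. Coordinates copied from the past are therefore independent and uniform, just like fresh ones. So the law of $X_{\ge1}$ given $(G_t)_{t\ge1}$ depends only on $\widetilde G$, and
$$\mathbb P(\mathcal C\mid X_{\ge1},\widetilde G)=\mathbb P(\mathcal C\mid\widetilde G)\le\sum_{t=1}^L\frac{\rho\,(1-(t-1)/L)}{1-\rho(t-1)/L}\le L\rho.$$
Given $X_{\ge1}$, $\widetilde G$ and the complement of $\mathcal C$, the past has its unconditional law. Thus $\varphi^\leftarrow(1)\le L\rho$.

**Large index sets contain a link.** Fix $I\subset\{1,\dots,n\}$ with $|I|=m\ge C_2n/L$, where $C_2\ge4$. Divide $\{1,\dots,n\}$ into at most $2n/L\le m/2$ intervals of length at most $L$.

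For $s=1$, at least $m/2$ elements of $I$ have a predecessor in $I$ within distance $L$. The probability of no link inside $I$ is at most $e^{-\rho m/2}\le e^{-C_2/2}$.

For $s=2$, Cauchy–Schwarz shows that the number of pairs of $I$ sharing an interval is at least
$$\frac12\Big(\frac{m^2L}{2n}-m\Big)\ge\frac{m^2L}{8n}.$$
Let $d_t$ count the predecessors of $t$ in $I$ within distance $L$. The probability of no link inside $I$ is
$$\prod_{t\in I}(1-\rho d_t/L)\le e^{-\rho m^2/(8n)}\le e^{-C_2^2/8}\le e^{-C_2/2}.$$

**Arbitrary kernels.** Fix a kernel with $m$ outputs. Give the elements of $\Sigma$ independent uniform labels $\iota(x)\in[0,1]$, and put $Z_t=\iota(X_t)$. For almost every $\iota$, this is an admissible process whose marginal $P_\iota$ is uniform on $\iota(\Sigma)$.

Call two elements of $\Sigma$ *related* if they are equal, or if for some $g$ the $g$th $U$-coordinate of one equals the $g$th $V$-coordinate of the other. Let $E_\iota$ consist of the tuples in $\iota(\Sigma)^m$ whose preimages are pairwise unrelated. Then
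$$P_\iota^{\otimes m}(E_\iota)\ge1-m^2(2L+1)/H.$$

Condition on the vectors $U_1,\dots,U_n$ being distinct. This event is independent of $(G_t)$ and has probability at least $1-n^2/H$. With $\iota$ random, the observed labels are then i.i.d. uniform and independent of $(X_t,G_t)_t$. The unobserved labels are independent of the kernel's output. So any output value that was not observed lies outside $\iota(\Sigma)$ almost surely.

To land in $E_\iota$, the kernel must therefore select $m$ distinct observed indices with no link among them. Its selection is independent of the links. Averaged over $\iota$, its output belongs to $E_\iota$ with probability at most $e^{-C_2/2}+n^2/H$. For some fixed $\iota$, the extraction error is consequently at least
$$1-e^{-C_2/2}-\frac{n^2+m^2(2L+1)}H.$$
Choose $C_2=C_2(\eta)$, and then $H$, so that this exceeds $\eta$. We obtain $M_s(n)<C_2n/L\le2C_2n/q_s$.

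If $q_s=1$, use $L=1$ and $\rho=0$. A kernel cannot select more than $n$ distinct indices, so the same argument gives $M_s(n)\le n$. ∎

### A.4 Proofs of Theorem 3 and Corollary 2

Put $p_j=\varphi_2(g_j)$, $\delta_j=3p_j$ and $\Theta=\Theta_2(q)$. Steps 1–4 use only $\Theta\le1/10$, which gives $p_j\le1/100$ and $\sum_j\sqrt{p_j}\le1/5$. Call a function *Lipschitz* if changing one point changes it by at most one.

**Step 1: Lipschitz functions have variance at most $2^j$ under $\mu_j$.**

Consider a block $B$ sampled from a translate of $T_j$. Let $H$ be any function of earlier observations and of auxiliary randomness independent of the process and of the block's indices. Let $v_j$ be the least constant such that
$$\operatorname{Var}(F(H,B)\mid H)\le v_j\quad\text{almost surely}$$
for all such $H$ and all bounded measurable $F$ that are Lipschitz in $B$. Then $v_0\le1/4$.

Suppose two laws $\nu,\mu$ are at distance $t\le1/3$, and a function has variance at most $v$ under each. Let $d$ be the difference of its means. Centering at the respective means on $(\nu-\mu)_+$ and $(\mu-\nu)_+$ and applying Cauchy–Schwarz gives $(1-t)|d|\le2\sqrt{tv}$. Hence $|d|\le3\sqrt{tv}$.

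For a block $(A,B)$ of level $j+1$, it follows that $\mathbb E[F\mid H,A]$ is within $3\sqrt{p_jv_j}$ of $\int F(H,A,b)\,d\mu_j(b)$. The latter is Lipschitz in $A$. The conditional variance formula gives
$$v_{j+1}\le v_j+v_j(1+3\sqrt{p_j})^2\le2v_je^{6\sqrt{p_j}}.$$
Thus $v_j\le2^je^{6/5}/4\le2^j$. By the Efron–Stein inequality, a Lipschitz function of $N$ independent $\mu_j$-blocks has variance at most $2^jN$.

**Step 2: a decomposition that preserves both marginals.** We claim that
$$\mu_{j+1}=(1-\delta_j)\nu_j+\delta_j\xi_j,\qquad\chi^2(\nu_j\|\mu_j\otimes\mu_j)\le4p_j,\tag{4}$$
where $\nu_j$ and $\xi_j$ are couplings of $\mu_j$ with itself.

This is immediate if $p_j=0$. Otherwise let $\omega=\mu_j\otimes\mu_j$, and let $1-d(a,b)$ be the density of $\mu_{j+1}\wedge\omega$ with respect to $\omega$. Then $0\le d\le1$. By mixing in both directions, the integral of $d$ in either variable is at most $p_j$ almost everywhere.

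On $L^\infty(\omega)$, define the projection
$$\Pi f(a,b)=\int f(a,b')\,d\mu_j(b')+\int f(a',b)\,d\mu_j(a')-\int f\,d\omega.$$
The map $f\mapsto\Pi(df)$ has norm at most $\delta_j$. By the Neumann series, the equation $u=1+\Pi(du)$ has a solution with $\|u-1\|_\infty\le\delta_j/(1-\delta_j)$. It satisfies $\Pi u=u$.

The function $f=(1-d)u$ is nonnegative and satisfies $\Pi f=1$. It is therefore the density of a coupling $\nu_j$. Since $(1-\delta_j)f\le1-d$, the remainder in (4) is nonnegative and has the required marginals. Finally,
$$\int f^2d\omega-1\le\frac{\delta_j}{1-\delta_j}\le4p_j.$$

**Step 3: no hypothesis fits independent blocks much better than the population optimum.**

Let $R^*=\inf_{\mathcal W}R_P$. For a finite list $\mathbf x$, define
$$\Phi(\mathbf x)=\sup_{\mathbf w\in\mathcal W}\sum_{z\in\mathbf x}\big(R^*-\ell(\mathbf w,z)\big).$$
This function is symmetric, Lipschitz and subadditive under concatenation. Put $h(t)=t\bar\varepsilon(t)$ and $h(0)=0$. Then
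$$h(t)\ge\sqrt t,\qquad h(t')\le\sqrt{t'/t}\;h(t)\quad(t'\le t).\tag{5}$$
Let $\Gamma_j(N)$ be the mean of $\Phi$ on $N$ independent $\mu_j$-blocks. We show that
$$\Gamma_j(N)\le\gamma_jh(2^jN),\qquad\gamma_j=6\prod_{i<j}(1+3\sqrt{p_i})\le11.\tag{6}$$

For $j=0$, use induction on $N$. The cases $N\le1$ are clear. Given $N\ge2$ i.i.d. points $\mathbf x$, run $\mathcal A$ on $t=\lfloor N/2\rfloor$ draws with replacement from them, obtaining $\mathbf w$. Assumption 2 for their empirical distribution gives
$$\mathbb E\sum_{z\in\mathbf x}(\ell(\mathbf w,z)-R^*)\le-\Gamma_0(N)+N\varepsilon(t).$$
Given the drawn indices, the undrawn points are independent of $\mathbf w$, so their expected contribution is nonnegative. The drawn points, each counted once, contribute at least $-\max_{i\le t}\Gamma_0(i)$ in expectation. Since $N/3\le t\le N/2$, (5) yields
$$\Gamma_0(N)\le(6/\sqrt2+\sqrt3)\,h(N)\le6h(N).$$

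Now take $N$ blocks of level $j+1$, containing $t=2^{j+1}N$ points. By (4), a number $K\sim\mathrm{Bin}(N,\delta_j)$ of them come from $\xi_j$, and the others come from $\nu_j$.

For the $\nu_j$-blocks, the symmetry of $\Phi$ allows us to permute the right halves. By Lemma 2, Step 1 and Cauchy–Schwarz, making all halves independent changes the mean of $\Phi$ by at most $\sqrt{8p_jt}$. Among the $\xi_j$-blocks, the left halves are i.i.d. with law $\mu_j$, and so are the right halves. Subadditivity, (5) and Jensen's inequality give
$$\begin{aligned}\Gamma_{j+1}(N)&\le\mathbb E\,\Gamma_j(2(N-K))+\sqrt{8p_jt}+2\,\mathbb E\,\Gamma_j(K)\\&\le\big(\gamma_j+\sqrt{8p_j}+\gamma_j\sqrt{6p_j}\big)h(t)\le\gamma_{j+1}h(t).\end{aligned}$$
The last inequality uses $\gamma_j\ge6$. This proves (6).

**Step 4: one run of the learner.** Define random counts recursively, for $j=J-1,\dots,0$, by
$$N_J=1,\qquad K_j\sim\mathrm{Bin}(N_{j+1},\delta_j),\qquad N_j=2(N_{j+1}-K_j).$$
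Given the counts, let $\mathcal L_j$ be the multiset of $m$ points formed by $N_j$ draws from $\mu_j$ and $K_i$ draws from $\xi_i$ for $j\le i<J$, all independent.

The sampled multiset has the law of $\mathcal L_J$. By (4) and Lemma 2, the laws of $\mathcal L_{j+1}$ and $\mathcal L_j$ differ by at most $2\sqrt{p_j}$. The law of the learner's input depends only on the multiset. We may therefore analyze $\mathcal L_0$ at a total cost of $4\Theta$ in probability.

Call the $N_0$ i.i.d. points of $\mathcal L_0$ *clean*, and the others *exceptional*. We have $\mathbb E[2^{j+1}K_j]\le\delta_jm$. Splitting the exceptional blocks into halves as in Step 3 gives
$$\mathbb E\,\Phi(\text{exceptional points})\le11\sqrt6\sum_j\sqrt{p_j}\;h(m)\le6h(m).$$

Let $\mathbf w$ be the output of $\mathcal A$ on $m/2$ draws with replacement from $\mathcal L_0$. Given the counts, every point has marginal $P$, so $\mathbb E\Phi(\mathcal L_0)\ge0$. Assumption 2 gives
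$$\mathbb E\sum_{z\in\mathcal L_0}(\ell(\mathbf w,z)-R^*)\le m\,\varepsilon(m/2)\le2h(m).$$
The exceptional points contribute at least $-6h(m)$ in expectation. So do the drawn clean points, by (6) with $j=0$. Let $V$ be the number of undrawn clean points. Given the counts and the drawn indices, these points have law $P$ and are independent of $\mathbf w$. Hence
$$\mathbb E\big[V\,(R_P(\mathbf w)-R^*)\big]\le14h(m).$$

Since $V\ge N_0-m/2$, Markov's inequality gives $\mathbb P(V<m/4)\le4\sum_j\delta_j\le3\Theta$. Applying Markov's inequality again and returning to the actual sample, we obtain
$$\mathbb P\big(R_P(\mathbf w)-R^*>224\,\bar\varepsilon(m)\big)\le\tfrac14+7\Theta.\tag{7}$$

**Step 5: validation.** By (1), the copies of $T_J$ in different segments are at least $q$ apart. Given the earlier segments, the law of the observations in a copy changes by at most $\varphi(q)\le10^{-4}$.

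By (7), each training run therefore has excess risk at most $224\,\bar\varepsilon(m)$ with conditional probability at least $1/2$. Some candidate achieves this except with probability $2^{-k}$.

Fix a candidate. By Step 1 and Chebyshev's inequality, each validation average differs from its risk by more than $5/\sqrt m$ with conditional probability at most $1/25+\varphi(q)\le1/16$. The probability that at least $k/2$ averages do so is at most $2^k16^{-k/2}=2^{-k}$.

Outside an event of probability $(k+1)2^{-k}$, there is thus a good candidate and all $k$ medians are accurate to $5/\sqrt m$. The selected candidate then has excess risk at most
$$224\,\bar\varepsilon(m)+10/\sqrt m\le234\,\bar\varepsilon(m).$$
This proves Theorem 3. ∎

*Proof of Corollary 2.* Let $Z'$ be an independent copy of the process. The process $(Z_t,Z'_t)$ has marginal $P\otimes P$, and its coefficients in both directions are at most $2\varphi_2$. Steps 1–4 apply to it with $\Theta\le\sqrt2/100$.

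Given the earlier segments, the sequence of pairs $(Z_t,Z_{t+3qm})$ along a copy of $T_J$ is within $2\varphi(q)$ of the corresponding sequence from this product process. Since
$$\tfrac14+\tfrac{7\sqrt2}{100}+2\varphi(q)\le\tfrac12,\qquad\tfrac1{25}+2\varphi(q)\le\tfrac1{16},$$
Step 5 applies unchanged. ∎
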